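# Kernel density estimation for stationary sequences under strong mixing without a rate

Claude

*Autonomous unpublished manuscript*

## Graphical abstract

$$E\Big(\sum_{A\in\mathcal P}|P_n(A)-P_X(A)|\Big)^2\leqslant C\,\frac{1+\sum_{i\leqslant n}\alpha(i)/i}{\log (n/M)}$$

This inequality holds for every strictly stationary sequence and every partition $\mathcal P$ into $M\leqslant n/2$ cells. If $M\leqslant n^{1-\varepsilon}$ and the strong mixing coefficients $\alpha(i)$ tend to zero, however slowly, its right-hand side tends to zero.

## Public summary

■ With bandwidth $n^{-\gamma}$, $0<\gamma<1/d$, the kernel estimator is strongly $L^1$ consistent for every stationary strongly mixing sequence in $\mathbb R^d$ that has a density.

■ The deterministic bandwidths that are consistent for all such sequences are characterized exactly.

■ For every $\varepsilon>0$, no density estimator is $L^1$ consistent for all stationary ergodic widely orthant dependent sequences with dominating coefficients at most $(1+\varepsilon)^n$.

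**Abstract:** The $L^1$ consistency of the kernel density estimator is studied for strictly stationary sequences in $\mathbb R^d$, the marginal density and the kernel being arbitrary probability densities. Under strong mixing with no assumption on the rate, the estimator is proved to be strongly consistent if $h_n\to0$ and $\liminf\log(nh_n^d)/\log n>0$. For deterministic bandwidths, these conditions are necessary for consistency over the whole class. For the class $\alpha(n)=O(a(n))$, where $a(n)$ decreases to zero no faster than $n^{-1/8}$, weak consistency holds exactly when $h_n\to0$ and $\log(nh_n^d)/(1+\sum_{i\leqslant n}a(i)/i)\to\infty$. A strongly consistent regression estimator for bounded responses is also obtained without a mixing rate. In contrast, ergodicity and widely orthant dependence with geometric dominating coefficients admit no universally consistent density estimator.

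**Keywords:** kernel estimation; universal consistency; strong mixing; widely orthant dependent; entropy

**2020 Mathematics Subject Classification:** 62G07; 62G20; 60G10

## 1 Introduction

For independent observations, the consistency of the kernel density estimator is completely understood. Devroye [1] proved that its $L^1$ error tends to zero, whatever the density on $\mathbb R^d$, if and only if the bandwidth satisfies $h_n\to0$ and $nh_n^d\to\infty$. A basic question for time series is how much of this universal consistency survives dependence.

Ergodicity alone is too weak. Györfi and Lugosi [2] showed that the kernel estimator can fail for an ergodic sample. Adams and Nobel [3] showed that every density estimator can fail, and Nobel [4] did the same for regression and classification. Positive results have mostly been obtained under mixing conditions, such as the strong mixing condition of Rosenblatt [5]. Tran [6] and Györfi and Masry [7] proved $L^1$ consistency under quantitative mixing assumptions. Dedecker and Merlevède [8] obtained risk bounds for $\tilde\beta$-dependent sequences, and Steinwart et al. [9] treated classification and regression under polynomial strong mixing. Nobel and Dembo [10] showed that uniform laws of large numbers need no rate under absolute regularity, a stronger condition that allows coupling with independent variables.

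Under strong mixing itself, covariance inequalities give, for a square integrable kernel,

$$\int \operatorname{Var}\hat f_n(x)\,\mathrm dx\leqslant \frac{C}{nh_n^d}\Big(1+\sum_{i=1}^n\alpha(i)\Big); \tag{1}$$

see Rio [11, Chapter 1]. To use (1), one must know how fast $\alpha(n)$ decays. For $\alpha(n)\asymp(\log n)^{-2}$, it requires $h_n^d(\log n)^2\to\infty$, which excludes every bandwidth $n^{-\gamma}$. To our knowledge, it has not been decided whether any one estimator is consistent for all stationary strongly mixing sequences.

Recently, Wang et al. [12] considered widely orthant dependent (WOD) samples with dominating coefficients $g(n)$. For smooth densities they proved pointwise strong consistency when $h_n\to0$ and $nh_n^2/\log(ng(n))\to\infty$. These conditions force $\log g(n)=o(n)$, but the authors suggested that some robustness persists when $g(n)$ grows geometrically. This leads to two questions. Is consistent estimation possible in the geometric regime? If not, which qualitative assumption restores it? We answer both for the $L^1$ error and strictly stationary sequences having a density.

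1. Strong mixing suffices, with no rate and no restriction on $g(n)$. The kernel estimator is strongly consistent whenever $h_n\to0$ and $nh_n^d\geqslant n^\varepsilon$ eventually, for some $\varepsilon>0$ (Theorem 4.2). This includes the bandwidth $n^{-1/5}$ used in [12]. No other deterministic bandwidths work for the whole class (Theorem 5.1).
2. For each nonincreasing mixing rate $a(n)\to0$ with $a(n)\geqslant cn^{-1/8}$, we find the exact bandwidth condition for weak consistency (Theorems 4.1 and 5.1). Devroye's conditions remain sufficient precisely when $\sum a(n)/n<\infty$.
3. Ergodicity and WOD with $g(n)\leqslant(1+\varepsilon)^n$ admit no universally consistent estimator, however small $\varepsilon>0$ is (Theorem 6.1).

The first two statements are the main results. Their proof follows the entropy of the empirical distribution as the sample size doubles. Each entropy increment is a constant minus an inner product of bounded Hilbert space vectors, so dependence alters it by an amount that does not involve the bandwidth. Doubling was used for variances under $\rho$-mixing by Ibragimov [13], and the summation of entropy changes over scales is in the spirit of Tao's entropy decrement argument [14]. The third statement adapts the diagonal strategy of [3] to WOD sequences.

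Below, $C$ and $c$ are positive constants whose values may change, $\|\cdot\|_1$ is the $L^1$ or $\ell^1$ norm, and $\log$ is the natural logarithm. Section 2 collects definitions and lemmas. Section 3 proves the entropy inequality and its almost sure counterpart. Section 4 gives the consistency theorems, Section 5 shows that their bandwidth conditions are necessary, and Section 6 treats WOD sequences without strong mixing.

## 2 Preliminaries

Stationary sequences are indexed by $\mathbb Z$, which involves no loss of generality. We write $P_X$ for the law of $X_0$ and $P_n$ for the empirical measure of $X_1,\dots,X_n$.

**Definition 2.1.** For a kernel $k$ on $\mathbb R^d$, put $k_h(x)=h^{-d}k(x/h)$. The kernel estimator with bandwidth $h_n>0$ is

$$\hat f_n(x)=\frac1n\sum_{t=1}^nk_{h_n}(x-X_t).$$

**Definition 2.2.** For $\sigma$-fields $\mathcal A,\mathcal B$, let

$$\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|P(A\cap B)-P(A)P(B)|,$$

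and let $\rho(\mathcal A,\mathcal B)\geqslant\alpha(\mathcal A,\mathcal B)$ be their maximal correlation. A stationary sequence is strongly mixing if

$$\alpha(n)=\alpha\big(\sigma(X_t,t\leqslant0),\sigma(X_t,t\geqslant n)\big)\to0.$$

The coefficients $\alpha(n)$ are nonincreasing, and strong mixing implies ergodicity. For a nonnegative sequence $a$, set

$$S_n(a)=1+\sum_{i=1}^n\frac{a(i)}i,\qquad S_n=S_n(\alpha).$$

Under strong mixing, $S_n=o(\log n)$.

**Definition 2.3.** [15] A real sequence is WOD with dominating coefficients $g(n)$ if, for all $n$, all distinct $t_1,\dots,t_n$ and all real $x_1,\dots,x_n$,

$$P(X_{t_1}\leqslant x_1,\dots,X_{t_n}\leqslant x_n)\leqslant g(n)\prod_{i=1}^nP(X_{t_i}\leqslant x_i),$$

and the same inequality holds for the events $\{X_{t_i}>x_i\}$. We denote by $\mathcal W_\varepsilon$ the class of strictly stationary WOD sequences that have a marginal density and satisfy $g(n)\leqslant(1+\varepsilon)^n$.

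The following assumptions will be used.

**A1** (i) $\{X_t\}$ is strictly stationary with values in $\mathbb R^d$. (ii) $X_0$ has a density $f$.

**A2** The kernel $k$ is a probability density.

**A3** (i) $h_n\to0$ and $\log(nh_n^d)/S_n\to\infty$. (ii) $h_n\to0$ and $\liminf\log(nh_n^d)/\log n>0$.

**Remark 2.1.** Neither $f$ nor $k$ has to be bounded, continuous or of bounded variation. Under strong mixing, A3(ii) implies A3(i).

**Lemma 2.1.** [1] Let the $X_t$ be independent with a given density $f$, let A2 hold, and let $h_n$ be deterministic. Then $\|\hat f_n-f\|_1\to0$ in probability if and only if $h_n\to0$ and $nh_n^d\to\infty$.

**Lemma 2.2.** [16] Let $U$ and $V$ take values in the unit ball of a separable real Hilbert space and be measurable with respect to $\mathcal A$ and $\mathcal B$, respectively. Then

$$|E\langle U,V\rangle-\langle EU,EV\rangle|\leqslant10\,\alpha(\mathcal A,\mathcal B).$$

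We need this only for vectors with finitely many values. In that case it is Grothendieck's inequality applied to the matrix $P(U=u,V=v)-P(U=u)P(V=v)$.

**Lemma 2.3.** [17, Theorem 5.1] If the $\sigma$-fields $\mathcal A_j\vee\mathcal B_j$, $j\geqslant1$, are independent, then

$$\alpha\Big(\bigvee_j\mathcal A_j,\bigvee_j\mathcal B_j\Big)\leqslant\sum_j\alpha(\mathcal A_j,\mathcal B_j),\qquad \rho\Big(\bigvee_j\mathcal A_j,\bigvee_j\mathcal B_j\Big)=\sup_j\rho(\mathcal A_j,\mathcal B_j).$$

**Lemma 2.4.** [18] Let $\Xi$ be a Poisson process with $\sigma$-finite intensity $\lambda$. For a functional $\Phi$, put $D_z\Phi(\Xi)=\Phi(\Xi+\delta_z)-\Phi(\Xi)$ and $\Phi_r(z_1,\dots,z_r)=ED_{z_1}\cdots D_{z_r}\Phi(\Xi)$. For square integrable $\Phi$ and $\Psi$,

$$\operatorname{Cov}(\Phi,\Psi)=\sum_{r\geqslant1}\frac1{r!}\langle\Phi_r,\Psi_r\rangle_{L^2(\lambda^r)}.$$

For probability vectors $\mu,\nu$ on a finite set, let $H(\mu)=-\sum_x\mu_x\log\mu_x$, and let

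$$J(\mu,\nu)=H\Big(\frac{\mu+\nu}2\Big)-\frac{H(\mu)+H(\nu)}2$$

be the Jensen–Shannon divergence. Its Hilbert space embedding is known; see Fuglede and Topsøe [19]. We use the following explicit form. Put $\Gamma_\mu(x,s)=1-\mathrm e^{-s\mu_x}$ for $s>0$, and

$$\langle u,v\rangle=\sum_x\int_0^\infty u(x,s)v(x,s)\frac{\mathrm ds}{2s^2}.$$

**Lemma 2.5.** We have $J(\mu,\nu)=\log2-\langle\Gamma_\mu,\Gamma_\nu\rangle$. Moreover,

$$\|\Gamma_\mu\|^2=\log2,\qquad \|\Gamma_\mu-\Gamma_\nu\|^2\leqslant(\log2)\|\mu-\nu\|_1,\qquad J(\mu,\nu)\geqslant\tfrac18\|\mu-\nu\|_1^2.$$

**Proof.** For $a,b\geqslant0$,

$$\kappa(a,b):=\int_0^\infty(1-\mathrm e^{-sa})(1-\mathrm e^{-sb})\frac{\mathrm ds}{2s^2}=\frac{(a+b)\log(a+b)-a\log a-b\log b}2, \tag{2}$$

because both sides equal $\int_0^a\int_0^b\{2(u+v)\}^{-1}\mathrm dv\,\mathrm du$. Summation over $x$ gives the two identities. The first inequality follows from $|\mathrm e^{-sa}-\mathrm e^{-sb}|\leqslant1-\mathrm e^{-s|a-b|}$ and $\kappa(a,a)=a\log2$. Finally, $J$ is the average of the Kullback–Leibler divergences of $\mu$ and $\nu$ from $(\mu+\nu)/2$, so Pinsker's inequality gives the last bound. ∎

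For a finite measurable partition $\mathcal P$, define

$$\Delta_n(\mathcal P)=\sum_{A\in\mathcal P}|P_n(A)-P_X(A)|.$$

Let $\mathcal P(R,b)$ consist of the cubes $bz+[0,b)^d$, $z\in\mathbb Z^d$, that meet $[-R,R)^d$, together with the complement $A^*$ of their union. It has at most $(2R/b+2)^d+1$ cells. Put $\omega(\delta)=\sup_{|y|\leqslant\delta\sqrt d}\|k(\cdot-y)-k\|_1$. Both $\omega(\delta)$ and $\|k_\delta*f-f\|_1$ tend to zero as $\delta\to0$.

**Lemma 2.6.** Under A1 and A2, for all $R,b>0$,

$$\|\hat f_n-f\|_1\leqslant\Delta_n(\mathcal P(R,b))+2P(X_0\notin[-R,R)^d)+2\omega(b/h_n)+\|k_{h_n}*f-f\|_1.$$

**Proof.** In each of $P_n$ and $P_X$, move the mass of every cube to its center. This changes each convolution with $k_{h_n}$ by at most $\omega(b/h_n)$ in $L^1$. After the move, a cube $A$ contributes at most $|P_n(A)-P_X(A)|$ to the distance between the two convolutions. The remaining cell contributes at most $P_n(A^*)+P_X(A^*)\leqslant|P_n(A^*)-P_X(A^*)|+2P_X(A^*)$. ∎

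## 3 Entropy inequality and convergence on partitions

We first bound $\Delta_n(\mathcal P)$ in mean square and then pass to almost sure convergence. Fix a partition with at most $M$ cells, and discard its null cells. Let $p=(p_x)$ be the vector of cell probabilities and $\mu^{(j)}$ the vector of cell frequencies of $X_1,\dots,X_{2^j}$. With $\tilde\mu^{(j)}$ an independent copy of $\mu^{(j)}$, set

$$D_j=EJ(\mu^{(j)},\tilde\mu^{(j)}).$$

**Lemma 3.1.** Let A1(i) hold, and put $L=\lfloor\log_2n\rfloor$ and $L_0=\lfloor\log_2M\rfloor$. Then, with an absolute constant $C$,

$$\sum_{j=0}^LD_j\leqslant H(p)+CS_n, \tag{3}$$

$$\sum_{j=0}^{L_0}D_j\geqslant H(p)-3. \tag{4}$$

**Proof.** Put $m=2^j$, $q=2^{\lfloor j/2\rfloor}$ and $\mu=\mu^{(j)}$. Let $\mu'$ and $\mu''$ be the frequency vectors of the time blocks $(m,2m]$ and $(m+q,2m+q]$. Since $\|\mu'-\mu''\|_1\leqslant2q/m$, Lemma 2.5 gives

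$$|\langle\Gamma_\mu,\Gamma_{\mu'}-\Gamma_{\mu''}\rangle|\leqslant(\log2)\sqrt{2q/m}\leqslant2^{-j/4}.$$

By Lemma 2.2 and stationarity,

$$E\langle\Gamma_\mu,\Gamma_{\mu''}\rangle\leqslant\|E\Gamma_\mu\|^2+10\alpha(q)=\log2-D_j+10\alpha(q).$$

As $\mu^{(j+1)}=(\mu+\mu')/2$, it follows that

$$EH(\mu^{(j+1)})-EH(\mu^{(j)})=EJ(\mu,\mu')\geqslant D_j-10\alpha(2^{\lfloor j/2\rfloor})-2^{-j/4}.$$

Now sum over $0\leqslant j\leqslant L$. We have $H(\mu^{(0)})=0$, and $EH(\mu^{(L+1)})\leqslant H(p)$ by concavity. Monotonicity of $\alpha$ gives

$$\sum_{j=0}^L\alpha(2^{\lfloor j/2\rfloor})\leqslant2\sum_{j=0}^L\alpha(2^j)\leqslant4S_n.$$

This proves (3).

For (4), write $D_j=\sum_xD_{j,x}$, where

$$D_{j,x}=p_x\log2-E\kappa(\mu_x^{(j)},\tilde\mu_x^{(j)}).$$

Each $D_{j,x}$ is nonnegative, since $\kappa(a,b)\leqslant\{\kappa(a,a)+\kappa(b,b)\}/2=(a+b)(\log2)/2$. Furthermore, $E\mu_x^{(j)}=p_x$ and $P(\mu_x^{(j)}>0)\leqslant2^jp_x$, so

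$$E\big(1-\mathrm e^{-s\mu_x^{(j)}}\big)\leqslant p_x\min(s,2^j).$$

By (2) and independence, $E\kappa(\mu_x^{(j)},\tilde\mu_x^{(j)})\leqslant2^jp_x^2$. Let $r_x=\min(M,1/p_x)$, and retain only the indices $j$ with $2^j\leqslant r_x$. There are at least $\log_2r_x$ of them, whence

$$\sum_{j=0}^{L_0}D_{j,x}\geqslant p_x\log r_x-2r_xp_x^2\geqslant p_x(\log r_x-2).$$

Finally,

$$H(p)-\sum_xp_x\log r_x=\sum_{x:\,p_x<1/M}p_x\log\frac1{Mp_x}\leqslant\frac1{\mathrm e},$$

because each term is at most $1/(\mathrm eM)$. This proves (4). ∎

Thus the block lengths up to $M$ use all of the entropy $H(p)$ except a bounded amount. Little is left for longer blocks, which yields the main inequality.

**Proposition 3.1.** Let A1(i) hold, and let $\mathcal P$ have at most $M$ cells. For $n\geqslant2M$,

$$E\Delta_n(\mathcal P)^2\leqslant\frac{CS_n}{\log(n/M)}, \tag{5}$$

where $C$ is an absolute constant.

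**Proof.** Let $v_j=E\|\mu^{(j)}-p\|_1^2$. By convexity and stationarity, $v_j$ is nonincreasing. By Lemma 2.5 and Jensen's inequality,

$$8D_j\geqslant E\|\mu^{(j)}-\tilde\mu^{(j)}\|_1^2\geqslant v_j.$$

Subtracting (4) from (3), we obtain $\sum_{j=L_0+1}^Lv_j\leqslant CS_n$.

Put $u=L-L_0$. Then $u\geqslant1$ and $u+1>\log_2(n/M)$, so $u\geqslant\frac12\log_2(n/M)$. For $l=L_0+\lceil u/2\rceil$, monotonicity gives $v_l\leqslant CS_n/u$. Split the sample into blocks of length $2^l$ and a shorter remainder. By Minkowski's inequality,

$$\{E\Delta_n(\mathcal P)^2\}^{1/2}\leqslant v_l^{1/2}+\frac{2^{l+1}}n\leqslant v_l^{1/2}+2^{1-\lfloor u/2\rfloor}\leqslant C(S_n/u)^{1/2}.$$

This is (5). ∎

The bound (5) can tend to zero arbitrarily slowly, so the Borel–Cantelli lemma does not give almost sure convergence. The next lemma uses strong mixing a second time instead. Let $T$ be the shift operator on functions of the sequence, which replaces every $X_t$ by $X_{t+1}$, and let $\mathbb A_n=n^{-1}\sum_{i=0}^{n-1}T^i$.

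**Lemma 3.2.** Let A1(i) hold with $\alpha(n)\to0$. Let $\xi_l\in[0,2]$ be a measurable function of $X_1,\dots,X_{m_l}$, where $m_l\to\infty$ and $E\xi_l\to0$. Let $N_l>m_l$, and suppose that $R_l=\log_2(N_l/m_l)$ satisfies $\sum_lR_l^{-1/2}<\infty$. Then

$$\sup_{n\geqslant N_l}\mathbb A_n\xi_l\to0\quad\text{a.s. as }l\to\infty.$$

**Proof.** We first choose an averaging length at which neighboring averages nearly agree. By stationarity and the parallelogram identity,

$$E(\mathbb A_w\xi_l-T^w\mathbb A_w\xi_l)^2=4E(\mathbb A_w\xi_l)^2-4E(\mathbb A_{2w}\xi_l)^2.$$

The sum of these quantities over $w=2^jm_l$, $0\leqslant j\leqslant R_l/2$, is at most $16$. Hence for one such value $w_l$, the variable $\eta_l=\mathbb A_{w_l}\xi_l$ satisfies $E(\eta_l-T^{w_l}\eta_l)^2\leqslant32/R_l$.

Put $\eta_l^-=T^{-2w_l}\eta_l$ and $\eta_l^+=T^{w_l}\eta_l$. The first is a function of $\{X_t,t\leqslant0\}$, the second is a function of $\{X_t,t>m_l\}$, and $\sum_lE|\eta_l-\eta_l^\pm|<\infty$. For $y>0$, let $B_l=\{\eta_l>y\}$ and $B_l^\pm=\{\eta_l^\pm>y\}$. The integral of $P(B_l\triangle B_l^\pm)$ over $y$ equals $E|\eta_l-\eta_l^\pm|$. Thus, for almost every $y>0$,

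$$\sum_lP(B_l\triangle B_l^\pm)<\infty. \tag{6}$$

Fix such a $y$, and suppose that $\theta=P(B_l\text{ infinitely often})>0$. Since $P(B_l)\leqslant E\xi_l/y\to0$, for every large $K$ there is $K'\geqslant K$ such that the event $G=\bigcup_{l=K}^{K'}B_l$ satisfies

$$\theta/3\leqslant P(G)\leqslant2\theta/3.$$

Let $G^\pm$ be the corresponding unions of the $B_l^\pm$. By (6), $P(G\triangle G^\pm)\to0$ as $K\to\infty$. Consequently,

$$\frac\theta9\leqslant P(G)-P(G)^2=P(G^-\cap G^+)-P(G^-)P(G^+)+o(1)\leqslant\alpha\Big(\min_{l\geqslant K}m_l\Big)+o(1).$$

This contradicts strong mixing. Letting $y$ decrease to zero through admissible values, we conclude that $\eta_l\to0$ a.s.

The last step uses a device of Breiman [20]. Put $\zeta_K=\sup_{l\geqslant K}\eta_l$, so that $E\zeta_K\to0$. For $l\geqslant K$ and $n\geqslant N_l$,

$$\mathbb A_n\xi_l\leqslant\mathbb A_n\eta_l+\frac{2w_l}n\leqslant\mathbb A_n\zeta_K+2^{1-R_l/2}.$$

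Birkhoff's theorem now gives $\limsup_l\sup_{n\geqslant N_l}\mathbb A_n\xi_l\leqslant E\zeta_K$ a.s. Let $K\to\infty$. ∎

**Proposition 3.2.** Let A1(i) hold with $\alpha(n)\to0$. Fix $\lambda>1$ and $0<\gamma<1$, and put $N_l=\lceil\exp(\lambda^l)\rceil$. If $\mathcal P_l$ are deterministic partitions with at most $N_l^\gamma$ cells for all large $l$, then

$$\sup_{n\geqslant N_l}\Delta_n(\mathcal P_l)\to0\quad\text{a.s. as }l\to\infty.$$

**Proof.** For large $l$, take $m_l=\lceil N_l^{(1+\gamma)/2}\rceil$ and $\xi_l=\Delta_{m_l}(\mathcal P_l)$. By (5), $E\xi_l^2\leqslant CS_{N_l}/\log N_l\to0$. Also $\log_2(N_l/m_l)\geqslant c\lambda^l$, so Lemma 3.2 applies.

The average of the frequency vectors of the windows $(i,i+m_l]$, $0\leqslant i<n$, is within $2m_l/n$ in $\ell^1$ of the frequency vector of $X_1,\dots,X_n$. Therefore $\Delta_n(\mathcal P_l)\leqslant\mathbb A_n\xi_l+2m_l/n$, and the result follows. ∎

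## 4 Consistency

We now apply the two propositions to the kernel estimator.

**Theorem 4.1. (Weak consistency)** Let A1 and A2 hold, and let the deterministic bandwidths satisfy A3(i). Then $E\|\hat f_n-f\|_1\to0$. In particular, if $\sum\alpha(n)/n<\infty$, then $h_n\to0$ and $nh_n^d\to\infty$ suffice.

**Proof.** Fix $R,\delta>0$. The partition $\mathcal P(R,\delta h_n)$ has at most $Ch_n^{-d}$ cells. By (5) and A3(i), for large $n$,

$$E\Delta_n(\mathcal P(R,\delta h_n))^2\leqslant\frac{CS_n}{\log(nh_n^d)-C}\to0.$$

Lemma 2.6 gives

$$\limsup_n E\|\hat f_n-f\|_1\leqslant2P(X_0\notin[-R,R)^d)+2\omega(\delta).$$

Let $R\to\infty$ and $\delta\to0$. ∎

**Theorem 4.2. (Strong consistency)** Let A1 and A2 hold, and suppose that $\alpha(n)\to0$. Let the bandwidths, which may depend on the data, satisfy A3(ii) almost surely. Then

$$\int|\hat f_n(x)-f(x)|\,\mathrm dx\to0\quad\text{a.s.}$$

**Proof.** Fix a rational $\varepsilon\in(0,1)$, and put $\lambda=1+\varepsilon$ and $\gamma=1-\varepsilon^2/4$. Let $b_l$ be the largest integer power of $2$ with $b_l^d\leqslant N_l^{-1+\varepsilon^2/2}$. The partition $\mathcal P_l=\mathcal P(l,b_l)$ has at most $Cl^dN_l^{1-\varepsilon^2/2}$ cells, which is at most $N_l^\gamma$ for large $l$. Outside one null set, the conclusion of Proposition 3.2 holds for all these $\varepsilon$, and A3(ii) holds too.

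Fix an outcome outside that set, and choose $\varepsilon$ such that $nh_n^d\geqslant n^\varepsilon$ eventually. If $l$ is large and $N_l\leqslant n<N_{l+1}$, then $n\leqslant N_l^\lambda$. Hence $h_n^d\geqslant N_l^{-1+\varepsilon^2}$ and

$$(b_l/h_n)^d\leqslant N_l^{-\varepsilon^2/2}\to0. \tag{7}$$

All four terms in Lemma 2.6, taken with $R=l$ and $b=b_l$, now tend to zero. ∎

**Remark 4.1.** For $d=1$, Theorem 4.2 covers $h_n=n^{-1/5}$. It also covers cross-validation over any range $[n^{-1+\varepsilon},\bar h_n]$ with $\bar h_n\to0$. A fixed bandwidth $n^{-1/5}$ and cross-validation are the two rules compared numerically in [12].

The same argument applies to regression, where no design density is needed.

**Corollary 4.1.** Let $\{(X_t,Y_t)\}$ be strictly stationary and strongly mixing in $\mathbb R^d\times[-1,1]$, and put $r(x)=E(Y_0\mid X_0=x)$. Let $h_n$ be deterministic integer powers of $2$ satisfying A3(ii). Let $\hat r_n(x)$ be the average of those $Y_t$, $1\leqslant t\leqslant n$, for which $X_t$ lies in the dyadic cube of side $h_n$ containing $x$, an empty average being zero. Then

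$$\int|\hat r_n-r|\,\mathrm dP_X\to0\quad\text{a.s.}$$

If $Y_0\in\{-1,1\}$, the error probability of the classifier $\operatorname{sign}\hat r_n$ on an independent copy of $(X_0,Y_0)$ tends a.s. to the Bayes risk.

**Proof.** On each dyadic cube $A$ of side $h_n$ with $P_X(A)>0$, let $\bar r_n=E(Y_0\mid X_0\in A)$. By martingale convergence, $\bar r_n\to r$ in $L^1(P_X)$. Since $|\hat r_n|\leqslant1$, on $A$ we have

$$|\hat r_n-\bar r_n|P_X(A)\leqslant|P_n(A)-P_X(A)|+\Big|\frac1n\sum_{t=1}^nY_t1_A(X_t)-EY_01_A(X_0)\Big|.$$

Let $\mathcal P_l'$ be the product of the partition $\mathcal P_l$ in the preceding proof and a partition of $[-1,1]$ into intervals of length $1/l$. It still has at most $N_l^\gamma$ cells for large $l$. For $N_l\leqslant n<N_{l+1}$ and large $l$, we have $b_l\leqslant h_n\leqslant1$ by (7). Rounding the responses to the midpoints of the intervals and summing over $A$ gives

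$$\int|\hat r_n-\bar r_n|\,\mathrm dP_X\leqslant2\Delta_n(\mathcal P_l')+\frac2l+2P(X_0\notin[-l,l)^d).$$

Here $\Delta_n$ refers to the pairs, and Proposition 3.2 applies to them. The excess error probability of the classifier is at most $\int|\hat r_n-r|\,\mathrm dP_X$. ∎

## 5 Necessity of the bandwidth conditions

We begin with a transformation that produces a prescribed density and, on the line, places a sequence in $\mathcal W_\varepsilon$.

Given a density $f$, let $\Lambda:(0,1)\to\mathbb R^d$ be a measurable map that sends Lebesgue measure to $f(x)\,\mathrm dx$. For $d=1$, take the quantile function. Given $\varepsilon>0$, let $K\geqslant4/\varepsilon$ be a multiple of $4$. Let $\{V_t\}$ be strictly stationary with a density on $(0,1)$. Let $I_t$ be uniform on $\{0,\dots,K-1\}$ and $V_t'$ uniform on $(0,1)$, all mutually independent and independent of everything else. Define

$$U_t=\begin{cases}(I_t+V_t)/K,&K/4\leqslant I_t<3K/4,\\ (I_t+V_t')/K,&\text{otherwise},\end{cases}\qquad X_t=\Lambda(U_t). \tag{8}$$

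**Lemma 5.1.** The sequence $\{X_t\}$ is strictly stationary, and its strong mixing coefficients do not exceed those of $\{V_t\}$. It has density $f$ if $V_0$ is uniform. For $d=1$, it belongs to $\mathcal W_\varepsilon$.

**Proof.** The first two statements follow from the construction and Lemma 2.3. Given $\{V_t\}$, the $U_t$ are independent. Let $G_t$ be their conditional distribution functions and $G$ their marginal distribution function. Both equal the identity at multiples of $1/K$ and on $[0,1/4]\cup[3/4,1]$. On $[1/4,3/4]$ we therefore have $|G_t-G|\leqslant1/K$ and $1/4\leqslant G\leqslant3/4$. Thus, everywhere,

$$G_t\leqslant(1+\varepsilon)G,\qquad1-G_t\leqslant(1+\varepsilon)(1-G).$$

Multiply these inequalities and take expectations. For $d=1$, the resulting bounds pass to $\{X_t\}$, since $\{X_t\leqslant x\}=\{U_t\leqslant F(x)\}$, where $F$ is the distribution function of $f$. Also, $X_0$ has a density because $U_0$ has one. ∎

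Next, we construct a sequence that is mixing although it keeps repeating its values. It is built from a Poisson system of null recurrent Markov chains, a classical source of stationary processes; see, for example, Rosiński and Samorodnitsky [21]. The main point is the mixing estimate.

**Lemma 5.2.** Let $\beta(i)\in(0,1/4]$ be nonincreasing, with $\sum\beta(i)/i=\infty$. There is a strictly stationary sequence $\{V_t\}$, uniform on $(0,1)$, such that

$$\alpha(q)\leqslant\pi\beta(\lceil\sqrt q\rceil)+Cq^{-1/8},\qquad q\geqslant1. \tag{9}$$

Moreover, there are finite random sets $\mathcal V_n$ with

$$P(V_t\in\mathcal V_n)\geqslant1-\mathrm e^{-1}\quad(1\leqslant t\leqslant n),\qquad E|\mathcal V_n|\leqslant Cn\exp\Big(-\sum_{i=1}^n\frac{\beta(i)}i\Big). \tag{10}$$

**Proof.** *Step 1: Construction.* Put

$$Q(0)=1,\qquad Q(i)=\prod_{l=1}^i\Big(1-\frac{\beta(l)}l\Big),\qquad p(i)=Q(i-1)\frac{\beta(i)}i.$$

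Since $Q(i)\to0$, $p$ is a probability law on the positive integers with tail $Q$. From $\beta\leqslant1/4$ we get $Q(n)/Q(i)\geqslant c\{(i+1)/n\}^{1/4}$ for $0\leqslant i<n$. Hence

$$Q(n)\geqslant cn^{-1/4},\qquad\sum_{i=0}^{n-1}Q(i)\leqslant CnQ(n). \tag{11}$$

Consider the chain on $\{0,1,\dots\}$ that moves from $i$ to $0$ with probability $\beta(i+1)/(i+1)$, and otherwise to $i+1$. It has invariant measure $Q$. Under its two-sided stationary path measure, let $\nu$ be the $\sigma$-finite law of the set $\tau\subset\mathbb Z$ of visits to $0$.

The measure $\nu$ is shift invariant and has the usual renewal description. For $t\in\mathbb Z$ and $i,j\geqslant0$, the event that $t-i$ and $t+1+j$ are consecutive points of $\tau$ has measure $p(i+j+1)$. Given this event, the gaps to the left and to the right are independent with law $p$. The marginal measures of $i$ and $j$ are $Q(i)$ and $Q(j)$. In particular,

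$$\nu(t\in\tau)=1,\qquad\nu(\tau\cap[1,n]\neq\emptyset)=\sum_{j=0}^{n-1}Q(j).$$

Let $\Xi$ be a Poisson process of pairs $(\tau,u)$ with intensity $\nu\otimes\mathrm du$, where the mark $u$ lies in $(0,1)$. At time $t$, the number of pairs with $t\in\tau$ is Poisson with mean one. Let $V_t$ be the mark of one of them, chosen uniformly, or a fresh uniform variable if there is none. The auxiliary randomness used here is independent of $\Xi$ and i.i.d. over $t$.

Then $\{V_t\}$ is strictly stationary with uniform marginal. Let $\mathcal V_n$ be the set of marks of the pairs for which $\tau$ meets $[1,n]$. Now (10) follows from (11).

*Step 2: An estimate for one renewal set.* Let $\phi$ be a function of $\tau\cap(-\infty,0]$ and $\psi$ a function of $\tau\cap[q,\infty)$, both of norm one in $L^2(\nu)$. We claim that

$$\Big|\int\phi\psi\,\mathrm d\nu\Big|\leqslant\pi\beta(\lceil\sqrt q\rceil)+Cq^{-1/8}. \tag{12}$$

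We may assume that $\phi,\psi\geqslant0$. For $0\leqslant t<q$, let $\ell_t=i+j+1$ be the length of the gap described above. Given $(i,j)$, the functions $\phi$ and $\psi$ are independent. Their conditional means $\phi_i$ and $\psi_j$ depend only on $i$ and on $j$, respectively. By Jensen's inequality, $\sum_iQ(i)\phi_i^2\leqslant1$ and $\sum_jQ(j)\psi_j^2\leqslant1$. Since $Q(i+j)\leqslant\sqrt{Q(i)Q(j)}$,

$$\int\phi\psi1_{\{\ell_t>\sqrt q\}}\,\mathrm d\nu\leqslant\beta(\lceil\sqrt q\rceil)\sum_{i,j\geqslant0}\frac{\sqrt{Q(i)}\,\phi_i\,\sqrt{Q(j)}\,\psi_j}{i+j+1}\leqslant\pi\beta(\lceil\sqrt q\rceil). \tag{13}$$

The last step is Hilbert's inequality: the matrix $(1/(i+j+1))_{i,j\geqslant0}$ has norm $\pi$ on $\ell^2$ [22].

Let $W$ be the proportion of $t\in\{0,\dots,q-1\}$ with $\ell_t\leqslant\sqrt q$. Then

$$W\leqslant\min\big\{1,\ q^{-1/2}(1+|\tau\cap[1,q]|)\big\}.$$

After each point of $\tau$, the next gap exceeds $q$ with probability $Q(q)$. Given $\tau\cap(-\infty,0]$, the mean of $|\tau\cap[1,q]|$ is therefore at most $1/Q(q)\leqslant Cq^{1/4}$. By the Cauchy–Schwarz inequality,

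$$\int\phi\psi W\,\mathrm d\nu\leqslant\Big(\int\phi^2W\,\mathrm d\nu\Big)^{1/2}\leqslant Cq^{-1/8}.$$

Adding the average of (13) over $t$ proves (12).

*Step 3: Passage to the Poisson process.* In $L^2(\nu\otimes\mathrm du)$, let $\Pi_-$ and $\Pi_+$ be the orthogonal projections onto the functions of $(\tau\cap(-\infty,0],u)$ and of $(\tau\cap[q,\infty),u)$. Apply (12) for each $u$, and then the Cauchy–Schwarz inequality in $u$. This shows that $\varrho=\|\Pi_-\Pi_+\|$ is at most the right-hand side of (12). Also, $\varrho\leqslant1$.

Take $A\in\sigma(V_t,t\leqslant0)$ and $B\in\sigma(V_t,t\geqslant q)$. Integrating out the auxiliary variables gives functionals $\Phi=P(A\mid\Xi)$ and $\Psi=P(B\mid\Xi)$ with

$$P(A\cap B)-P(A)P(B)=\operatorname{Cov}(\Phi,\Psi).$$

The functional $\Phi$ sees a point $(\tau,u)$ only through $(\tau\cap(-\infty,0],u)$. Hence $\Phi_r$ lies in the range of $\Pi_-^{\otimes r}$. Likewise, $\Psi_r$ lies in the range of $\Pi_+^{\otimes r}$. Therefore $|\langle\Phi_r,\Psi_r\rangle|\leqslant\varrho^r\|\Phi_r\|\|\Psi_r\|$, and Lemma 2.4 gives

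$$|\operatorname{Cov}(\Phi,\Psi)|\leqslant\varrho\,(\operatorname{Var}\Phi\operatorname{Var}\Psi)^{1/2}\leqslant\varrho.$$

This proves (9). ∎

**Theorem 5.1. (Exact bandwidth conditions)** Fix a density $f$ on $\mathbb R^d$, a kernel satisfying A2, and deterministic bandwidths $h_n$.

(i) Let $a(n)$ be nonincreasing, with $a(n)\to0$ and $a(n)\geqslant cn^{-1/8}$. Then $\|\hat f_n-f\|_1\to0$ in probability for every strictly stationary sequence with density $f$ and $\alpha(n)=O(a(n))$ if and only if

$$h_n\to0\quad\text{and}\quad\frac{\log(nh_n^d)}{S_n(a)}\to\infty. \tag{14}$$

(ii) The same convergence holds for every strictly stationary strongly mixing sequence with density $f$ if and only if A3(ii) holds. In that case it holds almost surely.

For $d=1$ and any $\varepsilon>0$, both equivalences remain true if only sequences in $\mathcal W_\varepsilon$ are considered.

**Proof.** Sufficiency follows from Theorems 4.1 and 4.2. Each class contains the i.i.d. sequence with density $f$. By Lemma 2.1, we may therefore assume, in proving necessity, that $h_n\to0$ and $nh_n^d\to\infty$.

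(i) If (14) fails, there is $B>0$ such that $\log(nh_n^d)\leqslant BS_n(a)$ along a subsequence. In particular, $S_n(a)\to\infty$. Put

$$\beta(i)=\min\{1/4,\ 3(B+1)a(i^2)\}.$$

Grouping the integers between consecutive squares gives $\sum_{i\leqslant n}a(i)/i\leqslant3\sum_{i\leqslant n}a(i^2)/i$. Since $a(n)\to0$, it follows that

$$\sum_{i=1}^n\frac{\beta(i)}i\geqslant(B+1)S_n(a)-C.$$

Apply (8) to the sequence of Lemma 5.2. By (9) and Lemma 5.1, the result has density $f$ and $\alpha(n)=O(a(n))$. For $d=1$ it lies in $\mathcal W_\varepsilon$. Let

$$\mathcal X_n=\{\Lambda((i+v)/K):0\leqslant i<K,\ v\in\mathcal V_n\}.$$

By (10), $P(X_t\in\mathcal X_n)\geqslant(1-\mathrm e^{-1})/2$ for $1\leqslant t\leqslant n$. Along the subsequence, we also have $h_n^dE|\mathcal X_n|\leqslant C\mathrm e^{-S_n(a)}\to0$.

Fix $R>0$, and let $O_n$ be the union of the balls of radius $Rh_n$ centered at the points of $\mathcal X_n$. Along the subsequence its expected volume tends to zero, so $E\int_{O_n}f\to0$. On the other hand,

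$$E\int_{O_n}\hat f_n\geqslant\frac{1-\mathrm e^{-1}}2\int_{|u|\leqslant R}k(u)\,\mathrm du.$$

We have $\|\hat f_n-f\|_1\geqslant2\int_{O_n}(\hat f_n-f)$, and $R$ is arbitrary. Hence $\limsup E\|\hat f_n-f\|_1\geqslant1-\mathrm e^{-1}$. As the error is bounded by $2$, it does not tend to zero in probability.

(ii) If A3(ii) fails, choose $0=n_0<n_1<n_2<\cdots$ with $\log(n_jh_{n_j}^d)\leqslant(\log n_j)/j$. Put $a(n)=\max(1/j,n^{-1/8})$ for $n_{j-1}<n\leqslant n_j$. Then $S_{n_j}(a)\geqslant(\log n_j)/j$, so (14) fails. Part (i) supplies a strongly mixing counterexample. ∎

Table 1 compares the exact conditions with those under which the covariance bound (1) tends to zero.

**Table 1.** Conditions for weak consistency over a mixing class, in addition to $h_n\to0$.

| Bound on $\alpha(n)$ | Sufficient by (1) | Necessary and sufficient |
|---|---|---|
| $O((\log n)^{-b})$, $b>1$ | $h_n^d(\log n)^b\to\infty$ | $nh_n^d\to\infty$ |
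| $O(1/\log n)$ | $h_n^d\log n\to\infty$ | $\log(nh_n^d)/\log\log n\to\infty$ |
| $O((\log n)^{-b})$, $0<b<1$ | $h_n^d(\log n)^b\to\infty$ | $\log(nh_n^d)/(\log n)^{1-b}\to\infty$ |
| $o(1)$ | no bandwidth | $\liminf\log(nh_n^d)/\log n>0$ |

**Remark 5.1.** Condition (14) characterizes convergence in probability, or equivalently in mean. We do not decide whether the convergence is almost sure when (14) holds and A3(ii) fails.

## 6 Widely orthant dependence with geometric coefficients

In this section, we show that strong mixing cannot be replaced by ergodicity, even within $\mathcal W_\varepsilon$. Here $d=1$, and an estimator is any sequence of measurable maps $\check f_n:\mathbb R^n\to L^1(\mathbb R)$.

**Theorem 6.1.** Fix $\varepsilon>0$ and a density $f$. Suppose that $\check f_n$ is $L^1$ consistent in probability for every sequence in $\mathcal W_\varepsilon$ whose strong mixing coefficients decay geometrically. Then there are an ergodic sequence in $\mathcal W_\varepsilon$ with density $f$ and integers $n_j\to\infty$ such that

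$$\liminf_{j\to\infty}\|\check f_{n_j}-f\|_1\geqslant1/4\quad\text{a.s.}$$

This sequence can be chosen to satisfy

$$\rho\big(\sigma(X_t,t\leqslant0),\sigma(X_n)\big)\to0. \tag{15}$$

In particular, no estimator is $L^1$ consistent in probability for all ergodic sequences in $\mathcal W_\varepsilon$.

**Proof.** We specify the binary digits of $V_t$ and then apply (8). Divide the digit positions into consecutive groups of sizes $w_1,w_2,\dots$, which evolve independently.

Group $j$ has a hidden state $(s,b)$, consisting of one of its positions and a bit. The state is uniformly distributed. At each time step it is redrawn uniformly with probability $\delta_j>0$, and otherwise it is kept. Given the states, the digit in position $s$ equals $b$, and all other digits are fair bits, independent over positions and times.

Each $V_t$ is uniform. The resulting sequence $\{X_t\}$ therefore has density $f$ and belongs to $\mathcal W_\varepsilon$. It is ergodic, being a factor of a countable product of systems that are mixing in the sense of ergodic theory.

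The parameters are chosen inductively, starting with $n_0=1$. At stage $j$, put $w_j=4^j2^{n_{j-1}}$. For each of the $2w_j$ states $(s,b)$, form an auxiliary sequence as follows. The earlier groups are as already constructed, the state of group $j$ is frozen at $(s,b)$, and all later digits are independent fair bits.

By Lemma 5.1, each auxiliary sequence belongs to $\mathcal W_\varepsilon$. It has $\alpha(n)\leqslant\sum_{l<j}(1-\delta_l)^n$, since a group forgets its past as soon as its state is redrawn. Its variable $V_0$ has a density taking only the values $0$ and $2$, so its marginal density $f_{s,b}$ satisfies $\|f_{s,b}-f\|_1=1/2$. By hypothesis, there is $n_j>n_{j-1}$ such that, for each of these finitely many sequences,

$$P(\|\check f_{n_j}-f_{s,b}\|_1>1/4)\leqslant2^{-j}. \tag{16}$$

Put $\delta_j=2^{-j}/n_j$. This completes stage $j$.

Now consider the final sequence at times $1,\dots,n$, where $n=n_j$. Freezing the state of a group $l\geqslant j$ at its value at time $1$ changes the law by at most $n\delta_l\leqslant2^{-l}$ in total variation. After freezing, the digits of group $l$ have, with respect to independent fair bits, the likelihood ratio

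$$\frac1{w_l}\sum_s2^{n-1}1\{\text{digit }s\text{ is constant at times }1,\dots,n\}.$$

Its mean is one and its variance is at most $2^n/w_l$, which is at most $4^{-l}$ for $l>j$. Replacing such a group by independent fair bits thus costs at most another $2^{-l}$.

It follows that the law of $(X_1,\dots,X_{n_j})$ is within $3\cdot2^{-j}$ of the uniform mixture of the auxiliary laws of stage $j$. By (16),

$$P(\|\check f_{n_j}-f\|_1<1/4)\leqslant4\cdot2^{-j}.$$

The Borel–Cantelli lemma gives the first assertion.

To prove (15), let $\psi$ be a centered function of the digits $(B_s)$ of group $j$ at time $n\geqslant1$, and put $c_s=E\psi(2B_s-1)$. Condition on the states and digits of that group up to time $0$. If the state at time $0$ is $(s,b)$, the conditional mean of $\psi$ is $(1-\delta_j)^n(2b-1)c_s$. By Bessel's inequality, the second moment of this conditional mean is at most $(1-\delta_j)^{2n}E\psi^2/w_j$. By Lemma 2.3, the coefficient in (15) is at most

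$$\sup_j(1-\delta_j)^nw_j^{-1/2},$$

which tends to zero because $w_j\to\infty$ and each $\delta_j$ is positive. ∎

**Remark 6.1.** Take any density $f$, for instance the standard normal one, any kernel satisfying A2, and any deterministic bandwidths. Then $\hat f_n$ is not $L^1$ consistent for some ergodic sequence in $\mathcal W_\varepsilon$ with density $f$. If $h_n\to0$ and $nh_n\to\infty$, this follows from Theorems 4.1 and 6.1. Otherwise it follows from Lemma 2.1. Smoothness of $f$, as assumed in [12], therefore does not rescue the kernel estimator when $g(n)$ is geometric.

**Remark 6.2.** The covariance bound (1) uses only the dependence between pairs of observations. By (15), asymptotic independence of one future observation from the entire past is not enough for universal consistency. Theorem 4.2 therefore depends on the mixing of whole blocks, which is what Lemmas 3.1 and 3.2 use.

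## References

[1] Devroye L. The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Stat.,* **1983**, *11*: 896–904.

[2] Györfi L, Lugosi G. Kernel density estimation from ergodic sample is not universally consistent. *Comput. Stat. Data Anal.,* **1992**, *14*: 437–442.

[3] Adams T M, Nobel A B. On density estimation from ergodic processes. *Ann. Probab.,* **1998**, *26*: 794–804.

[4] Nobel A B. Limits to classification and regression estimation from ergodic processes. *Ann. Stat.,* **1999**, *27*: 262–273.

[5] Rosenblatt M. A central limit theorem and a strong mixing condition. *Proc. Natl. Acad. Sci. USA,* **1956**, *42*: 43–47.

[6] Tran L T. The $L_1$ convergence of kernel density estimates under dependence. *Can. J. Stat.,* **1989**, *17*: 197–208.

[7] Györfi L, Masry E. The $L_1$ and $L_2$ strong consistency of recursive kernel density estimation from dependent samples. *IEEE Trans. Inf. Theory,* **1990**, *36*: 531–539.

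[8] Dedecker J, Merlevède F. Density estimation for $\tilde\beta$-dependent sequences. *Electron. J. Stat.,* **2017**, *11*: 981–1021.

[9] Steinwart I, Hush D, Scovel C. Learning from dependent observations. *J. Multivar. Anal.,* **2009**, *100*: 175–194.

[10] Nobel A, Dembo A. A note on uniform laws of averages for dependent processes. *Stat. Probab. Lett.,* **1993**, *17*: 169–172.

[11] Rio E. Asymptotic Theory of Weakly Dependent Random Processes. Berlin: Springer, 2017.

[12] Wang W, Wu Q, Tang X. Kernel density estimation under widely orthant dependence. *JUSTC,* **2022**, *52* (2): 2.

[13] Ibragimov I A. A note on the central limit theorem for dependent random variables. *Theory Probab. Appl.,* **1975**, *20*: 135–141.

[14] Tao T. The logarithmically averaged Chowla and Elliott conjectures for two-point correlations. *Forum Math. Pi,* **2016**, *4*: e8.

[15] Wang K Y, Wang Y B, Gao Q W. Uniform asymptotics for the finite-time ruin probability of a dependent risk model with a constant interest rate. *Methodol. Comput. Appl. Probab.,* **2013**, *15*: 109–124.

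[16] Dehling H, Philipp W. Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.,* **1982**, *10*: 689–701.

[17] Bradley R C. Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.,* **2005**, *2*: 107–144.

[18] Last G, Penrose M D. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Relat. Fields,* **2011**, *150*: 663–690.

[19] Fuglede B, Topsøe F. Jensen–Shannon divergence and Hilbert space embedding. In: Proceedings of the IEEE International Symposium on Information Theory, 2004: 31.

[20] Breiman L. The individual ergodic theorem of information theory. *Ann. Math. Stat.,* **1957**, *28*: 809–811.

[21] Rosiński J, Samorodnitsky G. Classes of mixing stable processes. *Bernoulli,* **1996**, *2*: 365–377.

[22] Hardy G H, Littlewood J E, Pólya G. Inequalities. 2nd ed. Cambridge: Cambridge University Press, 1952: Chapter IX.
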